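# A spectral law for generalization in quantum models with unrestricted feedforward

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mid-circuit measurements allow each gate of a quantum model to depend on all earlier outcomes. A circuit that runs $T$ gates can then have about $2^T$ trainable ones, and bounds that count parameters require exponentially many samples. We study layered models with $T$ two-qubit operations per layer, arbitrary feedforward inside each layer, and arbitrary data re-uploading between layers. For bounded loss observables, we prove a non-uniform generalization bound in terms of the eigenvalues of the learned process matrices, weighted by the training inputs. For one layer with eigenvalues $\lambda_a$ and $N$ samples, it has order $\sum_a\min\{\lambda_a,\sqrt{\lambda_aT/N}\}$, up to polylogarithmic factors multiplying $T$. For several layers the spectra are pooled, so ranks add rather than multiply. The number of qubits enters only logarithmically, and the size of the feedforward tables does not enter. We prove a lower bound that matches up to these factors for every list of spectra of rank at most $2^{T/2}$, on sufficiently many qubits. In this range, more dissipation makes worst-case generalization worse.

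## I. Introduction

Quantum models can fit random labels and still generalize on structured data [3]. Explaining both facts requires a bound that depends on the solution found by training. Rodriguez-Grasa et al. [1] developed such bounds for layered quantum channels, with dynamic circuits [4] as a leading application. Their PAC-Bayesian complexity term measures the distance of each learned process matrix from that of the maximally depolarizing channel. They draw from it the design principle that dissipation promotes generalization.

General feedforward is a demanding test for this program. The controller may be a lookup table or a classical network of any size, so a short circuit can carry exponentially many trainable gates. Caro et al. [2] left open under which circumstances models with that many gates generalize. The process matrix bound of Ref. [1] does not settle the question, because it grows with the number of nonzero entries in the deviation from the depolarizing channel. For an $n$-qubit layer of Kraus rank $k$, that number is at least $4^n-k$.

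Other approaches use the spectrum of a fixed data encoding [5], margins [6], or the Fisher matrix in parameter space [7]. Wang [8] bounds the capacity of processes with limited memory, whereas a feedforward record may have exponentially many values. The closest classical precedent is the bound of Golea et al. [9], which charges a decision tree for an effective number of leaves. A quantum circuit can visit exponentially many leaves with equal probability and still implement a single unitary, as gate teleportation does. A different measure of complexity is therefore needed.

We show that the spectra of the learned process matrices provide one. The resulting bound depends only on the effective channels, the training inputs and the number of operations executed per layer. It is nearly optimal for every list of spectra in the range stated above, and it increases as a spectrum becomes flatter. In particular, a dynamic circuit can memorize many more labels than it executes gates only by exporting entropy to its environment.

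## II. Preliminaries

We first fix the learning task and the circuit model, and then state the PAC-Bayesian inequality that we use.

### A. Learning setup

The model acts on $n\ge2$ qubits and a memory register of any finite dimension. Its output is

$$
\rho_{\rm out}(x)=\big(\phi_L\circ\mathcal E_L^x\circ\cdots\circ\phi_1\circ\mathcal E_1^x\big)(\rho_0).
$$

The encodings $\mathcal E_j^x$ are arbitrary channels on the whole system, fixed before training. The trainable layers $\phi_j$ act on the $n$ qubits, and $w$ denotes all their parameters.

Fix loss observables $0\le O_{x,y}\le\mathbb I$. The training set consists of $N\ge8$ independent examples from a distribution $\mathcal D$, and $\hat{\mathbb E}$ denotes the average over it. The risk and empirical risk are

$$
R(w)=\mathbb E_{\mathcal D}\operatorname{Tr}[O_{x,y}\rho_{\rm out}(x)],\qquad
\hat R(w)=\hat{\mathbb E}\operatorname{Tr}[O_{x,y}\rho_{\rm out}(x)].
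$$

For classification, let $f_w(x)$ be the outcome distribution of a fixed $K$-outcome measurement. The margin loss $L_\gamma(f_w)$ is the probability that $f_w(x)[y]\le\gamma+\max_{k\ne y}f_w(x)[k]$. Its empirical version is $\hat L_\gamma(f_w)$.

### B. Dynamic layers and their process matrices

A *dynamic layer* consists of $T$ steps, each applying a two-outcome instrument to two qubits. The instrument and its location are arbitrary trainable functions of the earlier outcomes in that layer. Unitary gates, resets and other two-qubit channels are instruments with one impossible outcome.

A layer is thus a binary tree with $2^T-1$ independently trainable instruments. Its leaves $r\in\{0,1\}^T$ are the *records*, and $\phi_j$ is the sum of the branch maps over all records. The controller forgets the record when the layer ends. A circuit without re-uploading whose controller never forgets is the case $L=1$.

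Let $\bar\rho_j$ be the $n$-qubit state entering $\phi_j$, averaged over the training inputs. Given Kraus operators $B_a$ of $\phi_j$, define the *data-weighted process matrix*

$$
\chi_j[a,b]=\operatorname{Tr}(B_a\bar\rho_jB_b^\dagger).
$$

This is the state of the layer's environment, and its von Neumann entropy $S(\chi_j)$ is the entropy exchange [10]. Its nonzero eigenvalues do not depend on the Kraus representation. When $\bar\rho_j$ is maximally mixed, they are the nonzero eigenvalues of the process matrix used in Ref. [1].

### C. PAC-Bayesian framework

**Lemma 1 (PAC-Bayes bound for increments).** *Let $g_\omega(x,y)\in[-1,1]$ be a measurable family of functions, and let $P$ be a data-independent prior on $\omega$. With probability at least $1-\delta$, every posterior $Q$ satisfies*

$$
\mathbb E_Q\big[\mathbb E_{\mathcal D}g-\hat{\mathbb E}g\big]\le2\sqrt{c\,\mathbb E_Q\hat{\mathbb E}|g|}+2c,
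\qquad c=\frac{D_{\rm KL}(Q\|P)+\ln(4\sqrt N/\delta)}{N}.
$$

*Proof.* For a $[0,1]$-valued family, the PAC-Bayes theorem [11] gives $\mathrm{kl}(a\|b)\le c$ for all $Q$ with probability at least $1-\delta/2$. Here $a$ and $b$ are the empirical and true means under $Q$. Since $\mathrm{kl}(a\|b)\ge(a-b)^2/(2\max\{a,b\})$, we get $-\sqrt{2ac}\le b-a\le\sqrt{2ac}+2c$. Apply this to the positive and negative parts of $g$. ∎

## III. Results

We state the spectral bound, show its optimality, and then give the finer statement about records from which it follows. Throughout, $\delta\in(0,1)$, $C$ is an absolute constant, and

$$
\ell=\ln(2nLTN/\delta),\qquad m=\frac{N}{T\ell^5}.
$$

### A. Generalization bound for dynamic quantum models

Pool the eigenvalues of $\chi_1,\dots,\chi_L$ into one list $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$, whose sum is $L$. Define

$$
\Psi_\lambda(m)=\max\Big\{\sum_i\min\big(\mu_i,\sqrt{\mu_i/m}\big)\;:\;0\le\mu_i\le\lambda_i,\ \sum_i\mu_i\le1\Big\}.\tag{1}
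$$

**Theorem 2 (Spectral generalization bound).** *With probability at least $1-\delta$ over the training set, every model $w$ with $L$ dynamic layers of $T$ steps satisfies*

$$
R(w)\le\hat R(w)+C\,\Psi_\lambda(m),
$$

*where $\lambda$ is the pooled spectrum of $w$ on the training inputs.*

Equation (1) has a direct reading.

- Each eigenvalue behaves like a table entry that stores $T$ bits and is consulted with probability $\lambda_i$.
- Rare entries contribute their full probability. Frequent entries contribute a square-root estimation error.
- The constraint $\sum_i\mu_i\le1$ reflects that a run incurs at most one unit of loss, however many layers it passes through.

For $L=1$ the maximum is attained at $\mu=\lambda$. The next corollary gives simpler estimates for any depth.

**Corollary 3 (Rank, purity and entropy).** *For $m>L$, the quantity $\Psi_\lambda(m)$ is at most each of*

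$$
\sqrt{\frac{\sum_j\operatorname{rank}\chi_j}{m}},\qquad
\sum_j\big(1-\|\chi_j\|_F^2\big)+\sqrt{\frac Lm},\qquad
\frac{2\sum_jS(\chi_j)}{\ln(m/L)}+\Big(\frac Lm\Big)^{1/4}.
$$

By the first estimate, $\widetilde O(T\sum_j\operatorname{rank}\chi_j)$ samples suffice for a small constant gap, although the joint environment can have rank $\prod_j\operatorname{rank}\chi_j$. The second involves the purity studied in Ref. [1], but improves as the purity grows. By the third, a constant gap at large $m/L$ requires a total entropy exchange of $\Omega(\ln(m/L))$.

**Corollary 4 (Margin bound).** *Fix $\gamma\in(0,1)$, let $M=\lceil8\gamma^{-2}\ln(KN)\rceil$, and let $m'$ be $m$ with $L$ replaced by $ML$. With probability at least $1-\delta$, every model as in Theorem 2 satisfies*

$$
L_0(f_w)\le\hat L_\gamma(f_w)+C\min\Bigg\{M\Psi_\lambda(m'),\sqrt{\frac{M\sum_j\operatorname{rank}\chi_j}{m'}}\Bigg\}+\frac2N.
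$$

These three statements are proved in Appendix B.

### B. Optimality

**Theorem 5 (Matching lower bound).** *Let $T$ be even and $n=LT+1$. Let $\lambda^{(1)},\dots,\lambda^{(L)}$ be any probability vectors of length $2^{T/2}$, with pooled list $\lambda$. For every $N$ there are an input distribution, an encoding without re-uploading, and a family $\mathcal F$ of binary classifiers with $L$ dynamic layers of $T$ steps for which the following hold under the classification loss.*

1. *For every model in $\mathcal F$, the spectrum of $\chi_j$ is the empirical distribution of $N$ draws from $\lambda^{(j)}$. The pooled empirical spectrum $\hat\lambda$ satisfies $\mathbb E\Psi_{\hat\lambda}\le\Psi_\lambda$.*
2. *With uniformly random labels, empirical risk minimization over $\mathcal F$ has $\mathbb E[R-\hat R]\ge\Psi_\lambda(N/T)/6$.*
3. *For every learning algorithm there is a label distribution under which its expected risk exceeds the best risk in $\mathcal F$ by at least $\Psi_\lambda(N/T)/17$.*

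The proof is in Appendix C. In this range, a bound that knows only the spectra and the circuit size can improve Theorem 2 only in the constant and the factor $\ell^5$. Moreover, $\Psi_\lambda$ is concave and symmetric in the eigenvalues. Flattening the spectrum of a layer, in the sense of majorization, therefore never decreases it.

**Application to nearly depolarizing layers.** Overfitting persists at much lower purity than Theorem 5 covers. Consider a layer with $T=2n$ that measures all qubits, writes a tabulated function of the outcome on the first qubit, and depolarizes the others. Its unweighted process matrix $\chi$ has purity $2\cdot4^{-n}$. The weight matrix $W=\chi-\mathbb I/4^n$ of Ref. [1] thus has $\|W\|_F^2=4^{-n}$.

Let the inputs be uniformly random basis states, labeled by their first bit. A table that is correct exactly on the training inputs has zero training error and risk at least $1-N/2^n$. The identity channel has $\|W\|_F^2=1-4^{-n}$, zero training error and zero risk. Hence, at equal training performance, the more dissipative channel need not generalize better. This does not contradict the formal bounds of Ref. [1], which also contain a sparsity factor.

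### C. Refinement in terms of the measurement record

Some entropy is harmless, such as that of a coin flip unrelated to the data. The proof of Theorem 2 passes through a statement that accounts for this.

Draw $x$ uniformly from the training inputs and run the model, obtaining records $r_1,\dots,r_L$. Let $p_j(r\mid x,r_{<j})$ be the conditional law of $r_j$. For thresholds $\tau_{j,r}\ge0$, put

$$
|\tau|=\sum_{j,r}\tau_{j,r},\qquad
\operatorname{miss}(\tau)=\sum_j\mathbb P\big[p_j(r_j\mid x,r_{<j})>\tau_{j,r_j}\big].
$$

The *effective number of records* at tolerance $t$ is

$$
\Lambda(t)=\inf\{|\tau|:\operatorname{miss}(\tau)\le t\}.
$$

For one layer, $\Lambda(0)=\sum_r\max_ip_1(r\mid x_i)$. This equals one when the record is independent of the input.

**Theorem 6 (Record generalization bound).** *With probability at least $1-\delta$, the following holds for all models $w$ as in Theorem 2 and all $\Delta\ge\sqrt{L/m}$. If*

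$$
t\,\Lambda(t)\le\Delta^2m\quad\text{for all }t\in[\Delta,1/2],\tag{2}
$$

*then $R(w)\le\hat R(w)+C\Delta$.*

*Proof sketch.* Give every record a random clock, and let each layer select the record with the smallest ratio of clock time to probability. This exponential race samples the record exactly, as in the Poisson functional representation [12]. Keeping only early clocks produces a small random classical predictor, whose law serves as the posterior. We chain over the cutoff time, following the idea of PAC-Bayesian chaining [14].

The main obstacle is that Eq. (2) concerns only training inputs, while a test input may favor discarded records. We stop each measurement tree when a branch becomes too likely, and charge full loss for stopping. Up to an error $O(1/N)$, the finest predictor then overestimates the loss on every input, and it remains accurate on average over the training set. Appendix A contains the proof.

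**Application to dynamic PQCs.** In the dynamic parameterized circuits of Ref. [1], the measured bits come from freshly prepared auxiliary qubits. The law of the record does not depend on the incoming state, so $\Lambda(0)\le L$. Theorem 6 gives a gap of $\widetilde O(\sqrt{LT/N})$, even if every data gate is made an arbitrary function of the earlier bits in its layer.

**Why earlier records must be included.** The conditioning on $r_{<j}$ cannot be dropped, as the instance-hiding scheme of Ref. [15] shows. Let $\mathbb F$ be the smallest binary field with more than $L$ elements, and fix distinct nonzero $\alpha_1,\dots,\alpha_L\in\mathbb F$. On input $x\in\mathbb F^L$, the encodings draw a uniform $\xi\in\mathbb F^L$ and present $x+\alpha_j\xi$ to layer $j$. The layer measures this point and returns the tabulated value of a polynomial $g$ of total degree below $L$. The readout interpolates $g(x)$.

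Each record on its own is independent of $x$, and $T=O(L\log L)$. Yet the model fits arbitrary labels on $\binom{2L-1}{L}$ suitable inputs, since that is the dimension of the space of polynomials.

## IV. Discussion

For dynamic circuits, our results replace the parameter count by two quantities: the number of operations on a branch and the effective number of branches that the input and earlier records can select. The spectrum of the environment limits the second quantity, and Theorem 5 shows that the limit can be attained. The same architecture can thus memorize random labels and receive a small bound when it finds a solution with low entropy exchange.

This complements Ref. [1]. A channel sufficiently close to the depolarizing one generalizes because its output barely depends on the input. A short dynamic circuit close to a unitary generalizes because its controller learns little about the input. Between these regimes, feedforward can store exponentially many labels.

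The lower bound is a worst case over circuits with given spectra, so individual dissipative circuits may do much better. We have not optimized the constants or logarithms, and we give no efficient procedure for estimating $\Psi_\lambda$ or $\Lambda$. Finding one would turn these bounds into regularizers for training.

## V. Methods

The proofs rest on two lemmas. The first converts spectra into thresholds, and the second controls inputs outside the training set.

### A. From spectra to records

**Lemma 7.** *For every $k$ there are thresholds with $|\tau|\le4k$ and $\operatorname{miss}(\tau)\le4\sum_{i>k}\lambda_i$.*

*Proof.* Choose Kraus operators of $\phi_j$ by listing those of its branch maps. For an incoming state $\rho$, let $\sigma[a,b]=\operatorname{Tr}(B_a\rho B_b^\dagger)$. Then $p(r)=\operatorname{Tr}(\Pi_r\sigma)$, where $\Pi_r$ projects onto the indices belonging to branch $r$. The average of $\sigma$ over training inputs and earlier records is $\chi_j$.

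Let $F_j$ project onto the eigenvectors of $\chi_j$ that correspond to the first $k$ pooled eigenvalues. Set $\tau_{j,r}=4\operatorname{Tr}(\Pi_rF_j)$, so that $|\tau|\le4k$. Since $0\le\sigma\le\mathbb I$,

$$
\sigma\le2F_j\sigma F_j+2F_j^\perp\sigma F_j^\perp\le2F_j+2F_j^\perp\sigma F_j^\perp .
$$

Thus $p(r)>\tau_{j,r}$ implies $p(r)\le4\operatorname{Tr}(\Pi_rF_j^\perp\sigma F_j^\perp)$. Summing over these records and averaging bounds the contribution of layer $j$ by $4\operatorname{Tr}(F_j^\perp\chi_j)$. Summing over $j$ proves the claim. ∎

### B. Stopping a measurement tree

The next construction adapts Gundy's martingale decomposition [13]. Fix a layer, an incoming state, a number $\kappa\ge1$, and a strictly positive distribution $q$ on records. For a prefix $v$, let $p(v)$ and $q(v)$ be the probabilities that the record begins with $v$ under the true law and under $q$.

Call $v$ *heavy* if $p(v)>\kappa q(v)$. Call it *safe* if none of its prefixes, including $v$ itself, is heavy. The root is safe. For a safe internal node $v$, let $b(v)$ be the total $p$-probability of its heavy children, and let $b(v)=0$ for all other nodes.

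Each record $r$ gives two *options*, with rates

$$
u_{r,\rm go}=p(r)\mathbf 1\{r\text{ safe}\},\qquad
u_{r,\rm stop}=q(r)A(r),\qquad
A(r)=\sum_{v\text{ prefix of }r}\frac{b(v)}{q(v)}.\tag{3}
$$

These rates can be computed from the incoming state, $\kappa$, and the instruments and conditional probabilities of $q$ along the single path to $r$.

**Lemma 8.** *For every incoming state:*

1. *The rates in Eq. (3) sum to one.*
2. *If $\tau_r\le\kappa q(r)/2$ for all $r$, then $\sum_ru_{r,\rm stop}\le2\sum_{r:\,p(r)>\tau_r}p(r)$.*
3. *For $a\ge1$, the options whose rate exceeds $a\kappa q(r)$ have total rate at most $8\kappa e^{-a/4}$.*

*Proof.* The heavy children of safe nodes are the roots of disjoint subtrees, whose leaves are exactly the unsafe records. Hence $\sum_ru_{r,\rm stop}=\sum_vb(v)$ is the probability of an unsafe record. This proves claim 1.

Below such a heavy node $v$, records with $p(r)\le\tau_r$ have total probability at most $\kappa q(v)/2<p(v)/2$. The other records carry at least half of $p(v)$, which proves claim 2.

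For claim 3 we use the standard moment argument for increasing processes [16]. Draw $r\sim q$, let $v_t$ be its prefix of length $t$, and put $c_t=b(v_t)/q(v_t)$. Then

$$
\mathbb E_q\Big[\sum_{t'\ge t}c_{t'}\,\Big|\,v_t=v\Big]
=\frac1{q(v)}\sum_{v'\text{ extends }v}b(v')
\le\frac{p(v)}{q(v)}\mathbf 1\{v\text{ safe}\}\le\kappa,
$$

where the middle sum includes $v'=v$. We have $A^k\le k!\sum_{t_1\le\dots\le t_k}c_{t_1}\cdots c_{t_k}$. Conditioning successively gives $\mathbb E_qA^k\le k!\kappa^k$, so $\mathbb E_qe^{A/(2\kappa)}\le2$. Finally,

$$
A\,\mathbf 1\{A>a\kappa\}\le4\kappa e^{-a/4}e^{A/(2\kappa)}.
$$

Taking expectations bounds the stop options. Go options never exceed $\kappa q(r)$. ∎

# Supplementary Material

## Appendix A: Proof of the record generalization bound

We apply Lemma 1 once, with a prior defined below that depends only on $n,L,T,N,\delta$. Fix a training set on which its conclusion holds, and fix $w,\Delta$ satisfying Eq. (2). We may assume $\Delta\le1/2$. Since $m\le N$, we have $\Delta\ge N^{-1/2}$. Put $S=\lfloor\log_2(1/\Delta)\rfloor$, so that $1\le S=O(\ell)$ and $\Delta\le2^{-S}<2\Delta$.

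### A.1 Discretization

View a two-outcome instrument on two qubits as a channel with an additional classical output. These channels lie in the diamond-norm unit ball of a real space of dimension $512$. They therefore admit an $\eta$-net of at most $(3/\eta)^{512}$ instruments. Take $\eta=1/(2L^2TN)$ and round every instrument of $w$ to this net.

A telescoping sum over the $LT$ steps shows that, for each input, the joint state of all records and the output moves by at most $\theta=1/(4LN)$ in trace distance. Both risks change by at most $\theta$.

Fix an input, and let $\mathbb P,\mathbb P'$ be the original and rounded laws of the records. If $p'_j(r_j\mid x,r_{<j})>4\tau_{j,r_j}$, then at least one of the following holds:

$$
\mathbb P'(r_{\le j})>2\mathbb P(r_{\le j}),\qquad
\mathbb P'(r_{<j})<\tfrac12\mathbb P(r_{<j}),\qquad
p_j(r_j\mid x,r_{<j})>\tau_{j,r_j}.
$$

Under $\mathbb P'$, the first two events have probability at most $2\theta$ and $\theta$. The probability of the third exceeds its $\mathbb P$-probability by at most $\theta$. Hence $\operatorname{miss}'(4\tau)\le\operatorname{miss}(\tau)+1/N$.

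From now on we work with the rounded model and drop the primes. Applying Eq. (2) at $t=2^{-s}$ gives thresholds $\tau^{(s)}$ with

$$
|\tau^{(s)}|\le8\cdot2^s\Delta^2m,\qquad
\operatorname{miss}(\tau^{(s)})\le2^{1-s}\qquad(1\le s\le S).\tag{A1}
$$

We next choose the data for Lemma 8. Let $z_j=\sum_r\tau^{(S)}_{j,r}$ and $q^0_j(r)=\tau^{(S)}_{j,r}/z_j$, taking $q_j^0$ uniform if $z_j=0$. Define $q_j$ by the conditional probabilities

$$
q_j(0\mid v)=\frac{1+\lfloor(4T-2)\,q_j^0(0\mid v)\rfloor}{4T},
$$

with $q_j^0(0\mid v)=1/2$ at nodes of probability zero. Both conditional probabilities at each node are positive, and each is at least $1-1/(2T)$ times its counterpart for $q^0_j$. Thus $q_j\ge q_j^0/2$. With $\kappa_j=\max\{1,\lceil4z_j\rceil\}$ and $L\le\Delta^2m$, we get

$$
\tau^{(S)}_{j,r}\le\tfrac12\kappa_jq_j(r),\qquad
\sum_j\kappa_j\le33\cdot2^S\Delta^2m\le33N.\tag{A2}
$$

### A.2 Race predictors

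The *label* of an option lists:

- its layer $j$, its record $r$, and its flag, go or stop;
- the rounded instruments and their locations along the path to $r$;
- the conditional probabilities of $q_j$ along that path, and the integer $\kappa_j\le33N$.

The set $\mathcal A$ of all possible labels is independent of the data, and $\ln|\mathcal A|=O(T\ell)$. Through Eq. (3), a label determines a rate for every incoming state. It also determines its branch map.

A finite set of pairs (label, time) defines a predicted loss $h(x,y)\in[0,1]$ as follows. Start from $\rho_0$. At layer $j$, apply $\mathcal E_j^x$. Among the pairs of that layer with positive rate, select the one minimizing time divided by rate, breaking ties by a fixed rule. If there is no such pair, or if it is a stop option, return $1$. Otherwise apply its branch map, normalize the state, and continue. After the last layer, return the expectation of $O_{x,y}$.

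Attach an independent unit-rate Poisson process to every option $o$ of our model. Let $h_\infty$ be the predictor that uses the first arrival of each process.

The state entering a layer is independent of that layer's processes, and the rates sum to one by Lemma 8. Conditional on the past, option $o$ is therefore selected with probability $u_o$, and the winning ratio is exponential with mean one. So $h_\infty$ follows each sequence of safe records with its true probability, and otherwise returns $1$. Write $\mathbb E_{\rm c}$ for the expectation over the processes. Lemma 8(2) and Eq. (A2) give

$$
R(w)\le\mathbb E_{\rm c}\mathbb E_{\mathcal D}h_\infty,\qquad
\mathbb E_{\rm c}\hat{\mathbb E}h_\infty\le\hat R(w)+2\operatorname{miss}(\tau^{(S)})\le\hat R(w)+8\Delta.\tag{A3}
$$

### A.3 Truncation

For $0\le s\le S+1$, let $h_s$ use the arrivals of each option $o$ up to a horizon $a_o^{(s)}$.

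- For $s=0$, all horizons are zero, so $h_0=1$.
- For $1\le s\le S$, go options have horizon $\ell\tau^{(s)}_{j,r}$ and stop options have horizon zero.
- For $s=S+1$, both options of a record have horizon $8\ell^2\kappa_jq_j(r)$.

If every arrival selected by $h_\infty$ is retained, then $h_s=h_\infty$. A selected arrival can be lost only if its winning ratio exceeds $\ell$ or its rate exceeds $a_o^{(s)}/\ell$. Over all layers, the first possibility has probability at most $Le^{-\ell}\le1/N$.

For $1\le s\le S$, the second possibility requires a stop, or a record whose conditional probability exceeds $\tau^{(s)}_{j,r}$. Hence

$$
\mathbb E_{\rm c}\hat{\mathbb E}|h_s-h_\infty|
\le\frac1N+2\operatorname{miss}(\tau^{(S)})+\operatorname{miss}(\tau^{(s)})\le7\cdot2^{-s}.\tag{A4}
$$

The final bound is trivially true for $s=0$. For $s=S+1$, use Lemma 8(3) with $a=8\ell$. For **every** example $(x,y)$, it gives

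$$
\mathbb E_{\rm c}|h_{S+1}-h_\infty|\le\frac1N+8e^{-2\ell}\sum_j\kappa_j=O(1/N).\tag{A5}
$$

### A.4 KL divergence and chaining

All horizons are at most $264\ell^2N$. Equip

$$
\Omega=\mathcal A\times\{0,1\}^2\times[0,264\ell^2N]
$$

with counting measure times Lebesgue measure. Its volume $V$ satisfies $\ln V=O(T\ell)$. A finite subset $\omega\subset\Omega$ defines two predictors, with the two bits indicating which of them uses each point. Let $g_\omega$ be their difference. The prior $P$ is the Poisson process on $\Omega$ with constant intensity $1/V$.

For $1\le s\le S+1$, take the arrivals used by $h_s$ or $h_{s-1}$ and mark each by its membership in the two predictors. This is a Poisson process $Q_s$ on $\Omega$ with $g_\omega=h_s-h_{s-1}$. Distinct options have distinct labels, so its intensity takes only the values zero and one. By Eqs. (A1) and (A2), its total intensity is $I_s=O(\ell^22^s\Delta^2m)$.

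Poisson processes with intensities $\alpha$ and $\beta$ have relative entropy $\int(\alpha\ln(\alpha/\beta)-\alpha+\beta)$. Therefore

$$
D_{\rm KL}(Q_s\|P)\le I_s\ln V+1=O\big(2^s\Delta^2N/\ell^2\big).
$$

Since $\Delta^2N\ge\ell^5$, this bound also covers the confidence term in Lemma 1, so $c=O(2^s\Delta^2/\ell^2)$. Equations (A4) and (A5) give $\mathbb E_{Q_s}\hat{\mathbb E}|g|=O(2^{-s})$. As $2^s\Delta\le2$, Lemma 1 yields

$$
\mathbb E_{\rm c}\big(\mathbb E_{\mathcal D}-\hat{\mathbb E}\big)(h_s-h_{s-1})
\le O\Big(\frac\Delta\ell+\frac{2^s\Delta^2}{\ell^2}\Big)=O(\Delta/\ell).
$$

There are $O(\ell)$ increments, and $h_0$ is constant. Summing gives

$$
\mathbb E_{\rm c}\mathbb E_{\mathcal D}h_{S+1}\le\mathbb E_{\rm c}\hat{\mathbb E}h_{S+1}+O(\Delta).
$$

By Eq. (A5), we may replace $h_{S+1}$ with $h_\infty$ on both sides at a cost of $O(1/N)$. Equation (A3) then gives $R(w)\le\hat R(w)+O(\Delta)$. Undoing the rounding costs $2\theta\le\Delta$, which proves Theorem 6. ∎

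## Appendix B: Proofs of the spectral bounds

**Proof of Theorem 2.** Write $\Psi=\Psi_\lambda(m)$. If a feasible $\mu$ in Eq. (1) has total mass $u$ and entries at most $\vartheta$, then

$$
\Psi\ge u\min\{1,(\vartheta m)^{-1/2}\}.\tag{B1}
$$

The choice $\mu=\lambda/L$ gives $\Psi\ge\min\{1,\sqrt{L/m}\}$. The theorem is trivial if $\Psi=1$, so we may assume that $\Delta=5\Psi$ is at least $\sqrt{L/m}$.

Fix $t\in[\Delta,1/2]$ and put $u=t/4$. Let $k\ge1$ be the least integer with $\sum_{i>k}\lambda_i\le u$. Lemma 7 gives $\Lambda(t)\le4k$.

There is a feasible $\mu$ of mass $u$ with entries at most $u/k$. If $\lambda_k\ge u/k$, put $u/k$ on each of the first $k$ indices. Otherwise scale down $(\lambda_i)_{i\ge k}$, whose sum exceeds $u$ by the minimality of $k$.

Equation (B1) now gives $\Psi\ge\min\{u,\sqrt{uk/m}\}$. Since $u>\Psi$, it follows that $uk\le\Psi^2m$. Therefore

$$
t\Lambda(t)\le16uk\le\Delta^2m,
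$$

and Theorem 6 applies. ∎

**Proof of Corollary 3.** For any set $I$ of indices and any $m>0$, the Cauchy–Schwarz inequality gives

$$
\Psi_\lambda(m)\le\sqrt{|I|/m}+\sum_{i\notin I}\lambda_i.
$$

Taking all nonzero eigenvalues gives the first estimate. Taking the largest eigenvalue of each layer gives the second, because that eigenvalue is at least $\|\chi_j\|_F^2$.

For the third, take the eigenvalues above $\vartheta=\sqrt{L/m}$. There are at most $L/\vartheta$ of them, and the others sum to at most $\sum_jS(\chi_j)/\ln(1/\vartheta)$. ∎

**Proof of Corollary 4.** Run the model $M$ times independently, with the encodings storing the outcomes and reinitializing the workspace. This is a model with $ML$ dynamic layers, whose pooled spectrum consists of $M$ copies of $\lambda$. Its value of $\Psi$ at $m'$ is at most $M\Psi_\lambda(m')$, because a feasible $\mu$ restricts to a feasible vector on each copy. It is also at most $\sqrt{M\sum_j\operatorname{rank}\chi_j/m'}$, by the preceding proof.

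Assign loss one when the observed outcome frequencies have margin at most $\gamma/2$, and loss zero otherwise. By Hoeffding's inequality, the difference of two frequencies deviates from its mean by $\gamma/2$ in a given direction with probability at most $e^{-M\gamma^2/8}\le1/(KN)$. The repeated model therefore satisfies $L_0(f_w)\le R+1/N$ and $\hat R\le\hat L_\gamma(f_w)+1/N$. Apply Theorem 2 to it. ∎

## Appendix C: Proof of the lower bound

We use a measured address to select a table, as in the classical-address processes of Ref. [8]. The statistical estimates are standard ones for classification on a finite partition [17].

### C.1 Construction

Put $B=T/2$. Let $\mu=(\mu_{j,a})$ attain the maximum defining $\Psi_\lambda(N/B)$, and write $\mu_j=(\mu_{j,a})_a$.

An input consists of addresses $a_1,\dots,a_L\in\{0,1\}^B$, a pointer $J\in\{0,\dots,L\}$, and an independent uniform tag $b\in\{1,\dots,B\}$. Choose $J=j$ with probability $\sum_a\mu_{j,a}$, and $J=0$ otherwise. Given $J$, draw $a_j$ proportionally to $\mu_j$ if $j=J$, and proportionally to $\lambda^{(j)}-\mu_j$ otherwise. Then $a_j$ has law $\lambda^{(j)}$, and $\mathbb P[J=j,\,a_j=a]=\mu_{j,a}$.

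Encode the addresses as basis states on $LB$ qubits. Encode $(J,b)$ in unary on $LB$ further qubits, all zero if $J=0$. Initialize one output qubit to zero.

Layer $j$ measures its address in $B$ steps. For each tag $b$, it then applies either the identity or a CNOT from unary qubit $(j,b)$ to the output, according to a table entry indexed by $(j,a_j,b)$. Let $\mathcal F$ consist of all choices of tables. It realizes every binary function of the *cell* $c=(j,a,b)$, which has probability $\pi_c=\mu_{j,a}/B$. Moreover,

$$
\sum_c\min\{\pi_c,\sqrt{\pi_c/N}\}=\Psi_\lambda(2N/T)\ge\Psi_\lambda(N/T)/\sqrt2.\tag{C1}
$$

The Kraus operators of layer $j$ have the form $|a\rangle\langle a|\otimes U_a$ with $U_a$ unitary. Hence $\chi_j$ is diagonal, with the empirical frequencies of $a_j$ as its entries. The function $\Psi_\lambda$ is concave in $\lambda$, since Eq. (1) maximizes a concave function under constraints that are jointly linear in $(\mu,\lambda)$. Jensen's inequality completes the proof of claim 1.

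### C.2 Generalization gap

Let the labels be independent uniform bits, so that every classifier has risk $1/2$. Let $Z_c$ be the sum of $2y_i-1$ over the training examples in cell $c$. Empirical risk minimization takes a majority in each cell, so

$$
\mathbb E[R-\hat R]=\frac1{2N}\sum_c\mathbb E|Z_c|.
$$

We have $\mathbb EZ_c^2=N\pi_c$ and $\mathbb EZ_c^4\le N\pi_c+3(N\pi_c)^2$. For $\pi_c>0$, Hölder's inequality gives

$$
\mathbb E|Z_c|\ge\frac{(\mathbb EZ_c^2)^{3/2}}{(\mathbb EZ_c^4)^{1/2}}\ge\frac12\min\{N\pi_c,\sqrt{N\pi_c}\}.
$$

Equation (C1) and $4\sqrt2<6$ prove claim 2.

### C.3 Arbitrary learning algorithms

Draw independent uniform signs $\varsigma_c$ for the cells with $\pi_c>0$. In cell $c$, let $\mathbb P[y=1]=1/2+\varsigma_c\beta_c$, where $\beta_c=\frac18\min\{1,(N\pi_c)^{-1/2}\}$. Keep the label uniform when $J=0$. The family $\mathcal F$ contains a Bayes-optimal classifier.

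Flipping one sign changes the law of the training set by relative entropy

$$
N\pi_c\cdot2\beta_c\ln\frac{1+2\beta_c}{1-2\beta_c}\le\frac{32}3N\pi_c\beta_c^2\le\frac16.
$$

By Pinsker's inequality, the total variation distance is below $1/3$. Averaged over the signs, any algorithm therefore predicts the less likely label on a fresh input from $c$ with probability at least $1/3$. Its expected excess risk is at least $\frac23\sum_c\pi_c\beta_c$, and some choice of signs attains this average. Equation (C1) and $12\sqrt2<17$ prove claim 3. ∎
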